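# THE RELAXED-EXTRAGRADIENT METHOD AT THE CRITICAL STEP SIZE: A log log THRESHOLD FOR WEAK CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity relaxed-extragradient method of Ceng and Yao seeks a fixed point of a nonexpansive mapping that solves a variational inequality with a monotone, $k$-Lipschitz mapping. Its step sizes $\lambda_n$ are kept away from $1/k$, and its relaxation parameters $\mu_n$ tend to $1$. We ask whether the vanishing relaxation can replace the safety margin on the step size. Let $\lambda_n\le 1/k$ be bounded away from zero, let the averaging parameter be constant, and put $\gamma_n=1-k\lambda_n\mu_n$. In finite dimensions the method solves every solvable problem if and only if $\sum\gamma_n=\infty$. In infinite dimensions, if $\gamma_n$ is nonincreasing and the increments of $\lambda_n,\mu_n$ decay at some power rate, the corresponding condition for weak convergence is $\liminf\gamma_n\log\log n>0$. The same threshold governs the Nadezhkina–Takahashi method with step sizes increasing to $1/k$.

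## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. The mapping $A:C\to H$ is monotone and $k$-Lipschitz, $S:C\to C$ is nonexpansive with fixed point set $F(S)$, and $f:C\to C$ is a contraction. We look for a point of
$$\Omega=F(S)\cap VI(C,A),\qquad VI(C,A)=\{u\in C:\langle Au,w-u\rangle\ge0\ \ \forall w\in C\}.$$

Nadezhkina and Takahashi [9] combined Korpelevich's extragradient step [8] with Mann averaging. They obtained weak convergence to a point of $\Omega$ for step sizes in a compact subinterval of $(0,1/k)$. Ceng and Yao [4] made both projection steps partly implicit and added a viscosity term:
$$\begin{cases}
y_n=P_C(x_n-\lambda_n\mu_nAx_n-\lambda_n(1-\mu_n)Ay_n),\\
t_n=P_C(x_n-\lambda_nAy_n-\lambda_n(1-\mu_n)At_n),\\
x_{n+1}=(1-\alpha_n-\beta_n)x_n+\alpha_nf(t_n)+\beta_nSt_n .
\end{cases}\tag{1.1}$$
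The method of [9] is the case $\mu_n=1$, $\alpha_n=0$.

**THEOREM 1.1.** [4, Theorem 3.1]. *Suppose that $\Omega\neq\emptyset$, $\alpha_n\ge0$, $\lambda_n,\mu_n\in(0,1]$, and*

*(i) $\sup(\alpha_n+\beta_n)<1$;*

*(ii) $\sum\alpha_n<\infty$ and $\inf\beta_n>0$;*

*(iii) $\mu_n\to1$;*

*(iv) $0<\inf\lambda_n\le\sup\lambda_n<1/k$.*

*Then $\{x_n\}$ and $\{y_n\}$ have a common weak limit in $\Omega$.*

Here the relaxation brings no visible benefit: it disappears in the limit, and the range of steps is that of [9]. For $\mu_n=1$ the critical step $1/k$ is certainly excluded, since $A=kI$, $C=H$ gives $t_n=x_n$. It is therefore natural to ask:

*Can a relaxation that vanishes, as (iii) demands, make the step $1/k$ safe? If so, how fast may it vanish?*

From now on we assume
$$\beta_n\equiv\beta\in(0,1),\qquad 0<\lambda_*\le\lambda_n\le1/k,\qquad\mu_n\in(0,1],\tag{1.2}$$
and we call $\gamma_n=1-k\lambda_n\mu_n$ the *gap*.

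**DEFINITION 1.1.** The parameters (1.2) are *admissible for $H$* if $\{x_n\}$ converges weakly to a point of $\Omega$ for all $C,A,S,f$ as above with $\Omega\ne\emptyset$, all summable $\{\alpha_n\}\subset[0,1-\beta]$, and all $x_0\in C$.

For the Mann iteration of a nonexpansive mapping, the condition $\sum\beta_n(1-\beta_n)=\infty$ gives weak convergence in every dimension [10]. By analogy one expects the answer $\sum\gamma_n=\infty$, and this is correct when $\dim H<\infty$ (Theorem 3.1). In infinite dimensions it is far from sufficient. Suppose that $\{\gamma_n\}$ is nonincreasing and that
$$|\lambda_{n+1}-\lambda_n|+|\mu_{n+1}-\mu_n|=O(n^{-\theta})\quad\text{for some }\theta>0.\tag{1.3}$$
We prove that the parameters are then admissible for an infinite-dimensional $H$ if and only if
$$\liminf_{n\to\infty}\gamma_n\log\log n>0\tag{1.4}$$
(Theorems 3.2 and 3.3). Thus, at the step $1/k$, a relaxation $1-\mu_n=1/\log\log n$ always works, whereas $1-\mu_n=1/\log n$ can fail. We know of no earlier result of this kind, even for $\mu_n\equiv1$.

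For the plain extragradient method with a suitable constant step, residual-type quantities decrease along the iterates [3, 6, 11]. Those results involve neither $S$ nor averaging, and no such monotonicity holds in our setting. Gorbunov, Loizou and Gidel [6] showed that an extragradient step need not be nonexpansive. We bound this expansion and then show that the bound can be exploited in full.

Our counterexample borrows two ideas. One is to prescribe an orbit moving through ever new directions and then realize it by nonexpansive mappings. This goes back to Genel and Lindenstrauss [5]; see also Hundal [7]. Their examples destroy strong convergence, whereas ours destroys weak convergence. The other is the homogenization of monotone mappings due to Andersen and Ye [1].

## 2. Preliminaries

Recall that $z=P_Cx$ exactly when $z\in C$ and $\langle x-z,w-z\rangle\le0$ for all $w\in C$. The first two lemmas are standard; see [2].

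**LEMMA 2.1.** (Opial). *Let $\Omega\ne\emptyset$. If $\lim\|x_n-u\|$ exists for each $u\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**LEMMA 2.2.** (Browder; Minty). *If $z_j\in C$, $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $z\in F(S)$. If $z\in C$ and $\langle Aw,z-w\rangle\le0$ for all $w\in C$, then $z\in VI(C,A)$.*

**LEMMA 2.3.** (Kirszbraun–Valentine [12]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

Replacing $A$ by $A/k$ and $\lambda_n$ by $k\lambda_n$, we take $k=1$ until the end of Section 3. Given $x\in C$ and $\lambda,\mu\in(0,1]$, put $\nu=1-\mu$ and $\gamma=1-\lambda\mu$. The *step from $x$* is the pair
$$y=P_C(x-\lambda\mu Ax-\lambda\nu Ay),\qquad t=P_C(x-\lambda Ay-\lambda\nu At),$$
and its *residual* is $R=(\|x-y\|^2+\|y-t\|^2)^{1/2}$. Since $\lambda\nu<1$, Banach's principle determines $y$ and $t$ uniquely. If $x\in VI(C,A)$, then $y=t=x$. Note also that $1-\lambda\le\gamma$ and $\nu\le\gamma$.

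## 3. Weak Convergence Theorems

We begin with two lemmas. Primes refer to a second step.

**LEMMA 3.1.** *(i) If $u\in VI(C,A)$, then $\|t-u\|^2\le\|x-u\|^2-\gamma R^2$.*

*(ii) If $(\lambda,\mu)=(\lambda',\mu')$, then $\|t-t'\|^2\le\|x-x'\|^2+4RR'$.*

*(iii) With $\Delta=|\lambda-\lambda'|+|\mu-\mu'|$ and $W=\|Ax'\|+\|Ay'\|+\|At'\|$,*
$$\|y-y'\|+\|t-t'\|\le5\|x-x'\|+3\Delta W.$$

*Proof.* For $w\in C$, the two projections give
$$\|t-w\|^2\le\|x-w\|^2-\|x-t\|^2-2\lambda\langle Ay+\nu At,t-w\rangle,$$
$$\lambda\langle Ay,t-y\rangle\ge\langle x-y,t-y\rangle-\lambda\mu\|x-y\|\|t-y\|.$$
Since $\|x-t\|^2+2\langle x-y,t-y\rangle=R^2$, it follows that
$$\|t-w\|^2\le\|x-w\|^2-\gamma R^2-2\lambda\langle Ay,y-w\rangle-2\lambda\nu\langle At,t-w\rangle.\tag{3.1}$$
For $w=u$ both inner products are nonnegative by monotonicity. This proves (i).

For (ii), put $z=(y+\nu t)/(1+\nu)$ and $m=(x+t)/2$. Add (3.1) with $w=z'$ to its primed version with $w=z$. The terms containing $A$ combine into nonpositive multiples of $\langle Ap-Ap',p-p'\rangle$, where $p\in\{y,t\}$ and $p'\in\{y',t'\}$. Hence
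$$\langle x-t,m-z'\rangle+\langle x'-t',m'-z\rangle\ge0,$$
and therefore
$$\begin{aligned}\|x-x'\|^2-\|t-t'\|^2&=2\langle (x-t)-(x'-t'),m-m'\rangle\\&\ge2\langle x-t,z'-m'\rangle+2\langle x'-t',z-m\rangle.\end{aligned}$$
Now use $\|x-t\|\le\sqrt2R$, $\|z-m\|\le R/\sqrt2$, and their primed versions.

For (iii), let $N_C$ be the normal cone mapping. The resolvent $J=(I+\lambda\nu A+N_C)^{-1}$ is nonexpansive, and
$$y=J(x-\lambda\mu Ax),\qquad y'=J(x'-\lambda'\mu'Ax'+(\lambda\nu-\lambda'\nu')Ay').$$
Thus $\|y-y'\|\le2\|x-x'\|+\Delta W$. In the same way, $\|t-t'\|\le\|x-x'\|+\|y-y'\|+\Delta W$. $\square$

**LEMMA 3.2.** *Assume (1.2), $\Omega\neq\emptyset$, $\alpha_n\in[0,1-\beta]$ and $\sum\alpha_n<\infty$. Let $R_n$ be the residual of the $n$th step of (1.1). Then $\{x_n\},\{y_n\},\{t_n\}$ are bounded, $\lim\|x_n-u\|$ exists for every $u\in\Omega$, and*
$$\sum\gamma_nR_n^2<\infty,\qquad\sum\|x_{n+1}-x_n\|^2<\infty.\tag{3.2}$$
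*If $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup z$, then $z\in\Omega$.*

*Proof.* Lemma 3.1(i) gives $\|x_{n+1}-u\|\le\|x_n-u\|+\alpha_n\|f(u)-u\|$, so the limit exists. Boundedness follows from Lemma 3.1(iii) with $x'=u$. Hence
$$x_{n+1}=(1-\beta)x_n+\beta St_n+O(\alpha_n),\tag{3.3}$$
and so
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\beta\gamma_nR_n^2-\beta(1-\beta)\|x_n-St_n\|^2+O(\alpha_n).$$
Summation yields (3.2) and $x_n-St_n\to0$. Finally, $\|x_n-Sx_n\|\le\|x_n-St_n\|+\sqrt2R_n$, and for $w\in C$,
$$\lambda_n\langle Aw,y_n-w\rangle\le\lambda_n\langle Ay_n,y_n-w\rangle\le2R_n\|y_n-w\|.$$
Lemma 2.2 gives the last assertion. $\square$

**THEOREM 3.1.** *If $\dim H<\infty$, the parameters (1.2) are admissible for $H$ if and only if $\sum\gamma_n=\infty$.*

*Proof.* If the series diverges, then $\liminf R_n=0$ by (3.2). So a subsequence of $\{x_n\}$ tends to some $u\in\Omega$, and then $\|x_n-u\|\to0$.

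Conversely, take $C=H$, $A=S=I$, $\alpha_n=0$ and $x_0\neq0$. Then $\Omega=\{0\}$, and each step has the form $t=\varrho x$ with
$$\varrho=\frac{1-\lambda\mu+\lambda^2\mu}{(1+\lambda\nu)^2}\in(0,1],\qquad1-\varrho\le4\gamma.$$
If $\sum\gamma_n<\infty$, the iterates converge to a nonzero multiple of $x_0$. $\square$

In infinite dimensions a subsequence of small residuals is not enough. We show that a large residual at time $N$ forces the preceding squared residuals to add up to at least a fixed multiple of $\log\log N$.

**THEOREM 3.2.** *Parameters satisfying (1.2), (1.3) and (1.4) are admissible for every real Hilbert space. Moreover, $R_n\to0$, so $\{x_n\}$ and $\{y_n\}$ have the same weak limit.*

*Proof.* By Lemmas 2.1 and 3.2 it suffices to prove that $R_n\to0$. We may assume $\theta\le1$. By (1.4) and (3.2),
$$E_N:=\sum_{N/2\le n\le N}R_n^2=o(\log\log N),\qquad V_N:=\sum_{n\ge N/2}\|x_{n+1}-x_n\|^2=o(1).\tag{3.4}$$

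**Step 1.** *Comparison of two times.* Put $\Delta_{nm}=|\lambda_n-\lambda_m|+|\mu_n-\mu_m|$. There is a constant $M$ such that, for all $n,m$,
$$|R_n-R_m|\le M(\|x_n-x_m\|+\Delta_{nm}),\tag{3.5}$$
$$\|x_{n+1}-x_{m+1}\|^2\le\|x_n-x_m\|^2+4R_nR_m+M(\Delta_{nm}+\alpha_n+\alpha_m).\tag{3.6}$$
The first estimate comes from Lemma 3.1(iii). For the second, recompute the step from $x_m$ with the parameters $(\lambda_n,\mu_n)$. This changes $t_m$ and $R_m$ by $O(\Delta_{nm})$. Then apply Lemma 3.1(ii), (3.3) and the convexity of $\|\cdot\|^2$.

**Step 2.** *One time scale.* Suppose that $R_N\ge\delta>0$ for infinitely many $N$. We show that, if such an $N$ is large, then
$$\sum_{N-B^8\le n<N-B}R_n^2\ge\frac{\delta^2}{32M^2}\tag{3.7}$$
for every integer $B$ with $\log N\le B$ and $B^8\le N^{\theta/2}$. All terms $o(1)$ below are uniform in $B$.

For fixed $n\in[N-B,N]$, the mean of $R_{n-L}$ over the integers $L\in(B^3,2B^3]$ is at most $(E_N/B^3)^{1/2}$. So one such $L$ satisfies
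$$\sum_{n=N-B}^{N}R_{n-L}\le2(E_N/B)^{1/2}=o(1).\tag{3.8}$$
Put $D_n=\|x_n-x_{n-L}\|^2$. For $N-L^2\le n\le N$ we have $\Delta_{n,n-L}=O(LN^{-\theta})$. Also $L^3N^{-\theta}=o(1)$. By (3.5) and (3.8), $D_N\ge\delta^2/(4M^2)$.

On the other hand, the Cauchy–Schwarz inequality gives $\sum_{i=1}^LD_{N-iL}\le LV_N$. Hence $D_{n_0}\le V_N$ for some $n_0\in[N-L^2,N-L]$. Summing (3.6) with $m=n-L$, we find
$$\frac{\delta^2}{4M^2}\le4\sum_{n_0\le n<N}R_nR_{n-L}+o(1).$$
The terms with $n\ge N-B$ contribute $o(1)$ by (3.8). In every other term, both $n$ and $n-L$ lie in $[N-B^8,N-B)$. A second use of the Cauchy–Schwarz inequality gives (3.7).

**Step 3.** *Counting the scales.* Apply (3.7) with $B=\lceil\log N\rceil^{8^j}$, $j=0,1,\dots$. The resulting intervals are disjoint, and there are $(1+o(1))\log\log N/\log8$ permitted values of $j$. This contradicts (3.4). $\square$

The converse needs three more lemmas. Let $V=L^2(\mathbb R)$, and fix a smooth $\varphi\ge0$ supported in $[0,1]$ with $\|\varphi\|=1$. The function $\kappa(\tau)=\langle\varphi,\varphi(\cdot-\tau)\rangle$ is nonnegative and vanishes for $|\tau|\ge1$, and
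$$1-\kappa(\tau)\asymp\min(1,\tau^2).$$
Given $\sigma\ge1$ and a unit vector $(\xi,\eta)\in\mathbb R^i\times\mathbb R^j$, put
$$e_n=\varphi(\cdot-n/\sigma),\qquad X_n=(\xi,\eta e_n)\in\mathbb R^i\times V^j,$$
where $\eta e=(\eta_1e,\dots,\eta_je)$. We call $\{X_n\}$ a *helix of scale $\sigma$*. Let $U$ be the isometry that fixes $\mathbb R^i$ and translates each copy of $V$ by $1/\sigma$, so that $UX_n=X_{n+1}$. For $\Lambda\ge1$ put
$$\rho=1-\Lambda\sigma^{-2},\qquad \mathcal L=I+(\rho U-I)/\beta.$$

**LEMMA 3.3.** *There is $\Lambda_0=\Lambda_0(\beta)$ such that, if $\sigma\ge\Lambda\ge\Lambda_0$, then:*

*(i) $\|\mathcal Lz\|^2\le(1-\Lambda\sigma^{-2})\|z\|^2$ whenever $z=aX_n-a'X_m$ with $a,a'\ge0$;*

*(ii) $\langle\mathcal LX_m,X_{n+1}\rangle=1+O(\min\{1,(1+|n-m|)^2\sigma^{-2}\})$, and this number is at least $-O(1/\sigma)$. It vanishes if $\xi=0$ and $|n-m|\ge\sigma+1$.*

*The implied constants depend only on $\beta$ and $\Lambda$.*

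*Proof.* Smoothness of $\varphi$ gives $\|(U-I)e_n\|=O(1/\sigma)$ and $\|(U-I)(e_n-e_m)\|=O(\|e_n-e_m\|/\sigma)$. Since
$$\|ae_n-a'e_m\|^2=(a-a')^2+aa'\|e_n-e_m\|^2,$$
we obtain $\|\rho Uz-z\|=O(\|z\|/\sigma)$ with an absolute constant. Now (i) follows from the identity
$$\|\mathcal Lz\|^2=\|z\|^2+\frac{\rho^2-1}{\beta}\|z\|^2+\frac{1-\beta}{\beta^2}\|\rho Uz-z\|^2.\tag{3.9}$$
For (ii), use $\mathcal LX_m=X_m+(\rho X_{m+1}-X_m)/\beta$ and the properties of $\kappa$. $\square$

The next lemma produces a step that almost preserves norms but enlarges angles. The loss is smaller than the gain by a factor of order $\varepsilon$.

**LEMMA 3.4.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $K\ge1/\varepsilon$. Then there exist a closed convex cone $Q\subset\mathbb R^2\times V^2$, a monotone, $1$-Lipschitz, positively homogeneous mapping $A$ on $Q$, and a unit vector $(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$ such that:*

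*(i) $(a\xi,\eta e)\in Q$ whenever $\|e\|\le(1+1/K)a$;*

*(ii) if $\gamma\le\varepsilon$ and $\|e\|=1$, the step from $(\xi,\eta e)$ gives $t=(\tilde\xi,\tilde\eta e)$, where $Y=(\tilde\xi,\tilde\eta)$ does not depend on $e$, and $\big|\|Y\|-1\big|\le c_0\varepsilon/K^2$;*

*(iii) for any two parameter pairs with gaps at most $\varepsilon$, we have $\langle\tilde\eta,\tilde\eta'\rangle\ge\|\eta\|^2+1/(40K^2)$.*

*Proof.* We use coordinates $u=(v,w)\in\mathbb R\times V$, $b\in V$ and $s\in\mathbb R$. The operator
$$D(b)(v,w)=(-\langle b,w\rangle,vb)$$
is skew and has norm $\|b\|$. Let $\omega_1=\sqrt{0.99}$ and $\omega_2=0.1$. On $Z=\{\|u\|\le2/K,\ \|b\|\le1+1/K\}$ define
$$\Phi(u,b)=\Big(\omega_1u+\omega_2D(b)u,\ \frac{b}{50K^2}\Big).$$
This mapping is monotone, because the quadratic form of its derivative at $(h,g)$ is at least
$$\omega_1\|h\|^2-\frac{\|h\|\|g\|}{5K}+\frac{\|g\|^2}{50K^2}\ge0.$$

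Following [1], put $Q=\{s(z,1):z\in Z,\ s\ge0\}$ and $A_0(s(z,1))=s(\Phi z,-\langle\Phi z,z\rangle)$. For $x=s(z,1)$ and $x'=s'(z',1)$,
$$\langle A_0x-A_0x',x-x'\rangle=ss'\langle\Phi z-\Phi z',z-z'\rangle\ge0.$$
Explicitly, for $s>0$,
$$A_0(u,b,s)=\Big(\omega_1u+\omega_2D(b/s)u,\ \frac{b}{50K^2},\ -\frac1s\Big[\omega_1\|u\|^2+\frac{\|b\|^2}{50K^2}\Big]\Big).$$
On $Q$, the $u$-derivative of the first component has norm at most $1+1/K$, and all other partial derivatives are $O(1/K)$. Dividing $A_0$ by a suitable number $1+O(1/K)$, we obtain a $1$-Lipschitz mapping $A$.

For $\|e\|=1$, consider the point $x$ with $u=(1,e)$, $b=Ke$ and $s=K$. Define $(\xi,\eta)$ by $x=(2+2K^2)^{1/2}(\xi,\eta e)$, where $\xi$ collects the coordinates $v,s$. Then (i) holds.

The subspace $\{w,b\in\mathbb Re\}$ is invariant under $A$ and $P_Q$. In it we regard $b$ as a real number and $u$ as a complex number, and we write $\omega=\omega_1+i\omega_2$. For $\lambda=\mu=1$, the points $x-Ax$ and $x-A(x-Ax)$ have $b,s=K+O(1/K)$ and $|u|\le\sqrt2+O(1/K)$. So they lie in $Q$, at a distance from its boundary that is bounded below by an absolute constant. By Lemma 3.1(iii), passing to a gap $\gamma\le\varepsilon$ moves $y$ and $t$ by $O(\varepsilon)$. Hence the projections remain inactive, and
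$$y_u=(1-\omega)(1+i)+O(\varepsilon),\qquad t_u=(2\omega_1-1)\omega(1+i)+O(\varepsilon).$$
From $t=x-\lambda Ay-\lambda\nu At$ we further get
$$t_b=K-\frac{1/50+O(\varepsilon)}K,\qquad t_s=K+\frac{4\omega_1(1-\omega_1)+1/50+O(\varepsilon)}K.$$
Consequently,
$$\|t\|^2=2(2\omega_1-1)^2+8\omega_1(1-\omega_1)+2K^2+O(\varepsilon)=\|x\|^2+O(\varepsilon).$$
For two parameter pairs and small $\varepsilon_0$,
$$t_wt_w'+t_bt_b'=(2\omega_1-1)^2(\omega_1+\omega_2)^2+K^2-\tfrac1{25}+O(\varepsilon)\ge1+K^2+\tfrac1{10},$$
since the first term exceeds $1.17$. The step is positively homogeneous, so division by $\|x\|^2$ gives (ii) and (iii). $\square$

The last lemma lets the step decrease one fixed coordinate at almost no cost in norm.

**LEMMA 3.5.** *Let $0<\delta_j\le1/100$ for $j\ge1$, and let*
$$Q_0=\{(v,w,b)\in\mathbb R\times\ell^2\times\ell^2:\ v^2+\|w\|^2\le1,\ \|b\|\le1\}.$$
*There is a monotone, $1$-Lipschitz mapping $A$ on $Q_0$ with $A0=0$ and the following property. Suppose that $v,w_j,b_j\in[0,1/4]$, that all other coordinates of $x$ vanish, and that $\gamma\le\delta_j^2$. Then the other coordinates of $t$ vanish too, and*
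$$t=(v-\delta_jb_j^2w_j,\ w_j+\delta_jb_j^2v,\ b_j)+O(\delta_j^2).$$

*Proof.* Put $u=(v,w)$, $\zeta=(\delta_jb_j^2)_j$ and $r=\|(\delta_jb_j)_j\|$. With $D$ defined as before, let
$$A(u,b)=\big((1-20r^2)u+D(\zeta)u,\ (20\delta_j^2b_j)_j\big).$$
For a direction $(h,g)$ put $G=\|(\delta_jg_j)_j\|$. The derivative of the first component is $(1-20r^2+D(\zeta))h+E$, where
$$\|E\|\le2\min(G,r\|g\|)+40rG\le3\min(G,r\|g\|).$$
The quadratic form of the derivative of $A$ is therefore at least $(1-20r^2)\|h\|^2-3G\|h\|+20G^2\ge0$. Since $\|\zeta\|\le r$, the squared norm of the derivative is at most
$$\big(\sqrt{1-18r^2}\,\|h\|+3r\|g\|\big)^2+\tfrac12\|g\|^2\le\|h\|^2+\|g\|^2.$$

The three coordinates span a subspace invariant under $A$ and $P_{Q_0}$. For $\lambda=\mu=1$ we get $y=(-D(\zeta)u,b)+O(\delta_j^2)$ and $t=(u+D(\zeta)u,b)+O(\delta_j^2)$. Lemma 3.1(iii) extends this to $\gamma\le\delta_j^2$. $\square$

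**THEOREM 3.3.** *Let $\dim H=\infty$, and let the parameters (1.2) satisfy*
$$\liminf_{n\to\infty}\Big(\sup_{m\ge n}\gamma_m\Big)\log\log n=0.\tag{3.10}$$
*Then there are $C,A,S,x_0$, with $0\in\Omega$, for which the sequence $\{x_n\}$ of (1.1) with $\alpha_n=0$ has no weak limit.*

*Proof.* We prescribe $\{x_n\}$ first and construct $S$ afterwards. Most of the norm of $x_n$ will lie on a helix, called a *carrier*. An auxiliary helix from Lemma 3.4, called an *expander*, allows this norm to pass from a carrier of scale $T$ to one of scale $T^{2/3}$. After $O(\log\log N)$ such transfers, starting from scale $N$, the orbit is fast enough to make a short excursion in the coordinate $v$ of Lemma 3.5. The whole process is repeated infinitely often.

Fix $\Lambda=\max(\Lambda_0,4c_0+1)$. Below, constants $c>0$ and those implied by $O(\cdot)$ depend only on $\beta$. A large $\Gamma\ge1$ is chosen in Step 4. After that, $\vartheta>0$ is taken sufficiently small.

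**Step 1.** *The schedule.* Time is divided into stages $j\ge1$, each consisting of finitely many rounds. By (3.10), we can choose an integer $N_j$, larger than all times used by earlier stages, such that $\zeta_j=2^{-j}\vartheta/\log\log N_j$ satisfies
$$\sup_{n\ge N_j}\gamma_n\le\zeta_j,\qquad\zeta_j^{1/12}\le2^{-j}\vartheta,\qquad N_j>\zeta_j^{-1/2}.$$
The first round of stage $j$ has scale $N_j$. A round of scale $T$ is followed by one of scale $\lceil T^{2/3}\rceil$. The first round of scale at most $\zeta_j^{-1/2}$ is the *final* round of the stage. Its scale exceeds $\zeta_j^{-1/3}$, and the stage has $O(\log\log N_j)$ rounds.

Number all rounds consecutively by $p\ge1$. If round $p$ belongs to stage $j$ and has scale $T_p$, put
$$\varepsilon_p=\max(\zeta_j,T_p^{-1/4}),\qquad n_p=n_p^-+\lceil6T_p\log T_p\rceil,\qquad n_p^+=n_p+5T_p.$$
Here $n_p^-=N_j$ for the first round of the stage, and $n_p^-=n_{p-1}^++1$ otherwise. We set $n_0^+=0$. Stage $j$ contributes $O(\zeta_j\log\log N_j+\zeta_j^{1/12})$ to $\sum\varepsilon_p$. Thus
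$$\sum_p\varepsilon_p=O(\vartheta),\qquad T_{p+1}\ge T_p^{2/3},\qquad n_p-n_{p-1}^+\le8T_p\log T_p.\tag{3.11}$$
For small $\vartheta$, all $T_p$ are as large as we please and $\Gamma\sum\varepsilon_p\le1$.

**Step 2.** *The problem and the sequence.* We work in the Hilbert direct sum of the following blocks, which embeds isometrically in $H$.

- Carrier $p$ is a copy of $V$ with $A=0$ and no constraint. It carries the helix $e_n$ of scale $T_p$.
- Expander $p$ is given by Lemma 3.4 with $\varepsilon=\varepsilon_p$ and $K=(\varepsilon_pT_p)^{1/2}\ge1/\varepsilon_p$. It carries the helix $(\xi,\eta e_n)$ of scale $\sqrt{T_p}$.
- The single *signal block* is given by Lemma 3.5 with $\delta_j=16/(\beta T_p)$, where $p$ is the final round of stage $j$.

Let $C$ be the product of the constraint sets and $A$ the direct sum of the mappings. Then $A$ is monotone and $1$-Lipschitz, $A0=0$, and steps are computed block by block.

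In each carrier and each expander, the component of $x_n$ is a nonnegative amplitude times the $n$th point of the helix. Write $T=T_p$. The amplitude $r_n^p$ of expander $p$ is zero for $n<n_p^-$, and
$$r_n^p=\sqrt{\Gamma\varepsilon_p}\cdot\begin{cases}\exp((n-n_p)/T),&n_p^-\le n\le n_p,\\(1-\Lambda/T)^{n-n_p},&n\ge n_p.\end{cases}$$
The carrier amplitudes $a_n^p$ start from $a_0^1=1$ and satisfy
$$a_{n+1}^p=(1-\Lambda T^{-2})a_n^p-3(\Lambda+2)(r_n^p)^2/T\qquad(n_{p-1}^+\le n<n_p).$$

The signal block vanishes except during final rounds. In the final round $p$ of stage $j$, the coordinates $v$ and $w_j=b_j$ interpolate the following values linearly:

| $n-n_p$ | $0$ | $T$ | $2T$ | $3T$ | $4T$ |
|---|---|---|---|---|---|
| $w_j=b_j$ | $0$ | $1/4$ | $1/4$ | $1/4$ | $0$ |
| $v$ | $0$ | $0$ | $1/4$ | $0$ | $0$ |

Put $a=a_{n_p}^p$. For $n_p\le n\le n_p+4T$, let $a_n^p=(a^2-v^2-\|w\|^2-\|b\|^2)^{1/2}$. For $n=n_p+4T+i$ with $0\le i\le T$, let
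$$a_n^p=a\cos\frac{\pi i}{2T},\qquad a_n^{p+1}=a\sin\frac{\pi i}{2T}.$$
All amplitudes not specified are zero.

By (3.11), the recursion lowers $a^p_n$ by a total of $O(\log T/T+\Gamma\varepsilon_p)=O(\Gamma\varepsilon_p)$. For small $\vartheta$ we therefore have
$$3/4\le a_n^p\le1\qquad(n_{p-1}^+\le n\le n_p).\tag{3.12}$$
This defines a bounded sequence $\{x_n\}\subset C$. Its coordinate $v$ equals $0$ infinitely often and $1/4$ infinitely often, so it has no weak limit.

Let $t_n$ come from the step from $x_n$ with parameters $(\lambda_n,\mu_n)$, and put
$$z_n=x_n+(x_{n+1}-x_n)/\beta.$$
We check that $z_n\in C$. This is clear in the carriers and the signal block, and in an expander with $r_n^p=0$. If $r_n^p>0$, the component of $z_n$ is $r_n^p(a'\xi,\eta e)$. Here $a'$ and $\|e\|$ are $1+O(1/T)$, by (3.9) with $r_{n+1}^p/r_n^p$ in place of $\rho$. Since $1/K\ge T^{-1/2}$, Lemma 3.4(i) applies.

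Adjoin an index $\infty$ at which all vectors and amplitudes vanish, with $|n-\infty|=\infty$. It remains to prove that
$$\|z_n-z_m\|\le\|t_n-t_m\|\quad\text{for all }n,m.\tag{3.13}$$

**Step 3.** *The available margin.* Let $q_n$ equal $\mathcal Lx_n$ in each carrier and expander, and $t_n$ in the signal block. Put
$$G_{nm}=\|t_n-t_m\|^2-\|q_n-q_m\|^2.$$
The signal block contributes zero to $G_{nm}$. In a carrier $t_n=x_n$, so by Lemma 3.3(i) carrier $p$ contributes at least
$$cT_p^{-4}(a_n^p)^2\qquad(m\ne n).\tag{3.14}$$

For an expander, drop the index $p$ and put $\chi=\min(1,(n-m)^2/T)$. In this block,
$$\|t_n-t_m\|^2=\|r_nY_n-r_mY_m\|^2+r_nr_m\langle\tilde\eta_n,\tilde\eta_m\rangle\|e_n-e_m\|^2,$$
$$\|x_n-x_m\|^2=(r_n-r_m)^2+r_nr_m\|\eta\|^2\|e_n-e_m\|^2,$$
where terms with a zero amplitude are read as zero. Suppose that $r_n\ge r_m$. Since $\varepsilon/K^2=1/T$, Lemma 3.4(ii) gives
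$$\|r_nY_n-r_mY_m\|^2\ge(1-4c_0/T)(r_n-r_m)^2-4c_0(r_n-r_m)r_m/T.$$
Consecutive positive amplitudes have ratio $1+O(1/T)$, so the last term is $O(r_nr_m\chi/T)$. It is absorbed by the gain $cr_nr_m\chi/(\varepsilon T)$ from Lemma 3.4(iii). By Lemma 3.3(i) and the choice of $\Lambda$, the expander contributes at least
$$\frac{(r_n-r_m)^2}T+\frac{c\,r_nr_m\chi}{\varepsilon T}.\tag{3.15}$$
If $|n-m|\ge\sqrt T$, this is at least $(r_n^2+r_m^2)/T$. In particular, every block contributes a nonnegative amount.

**Step 4.** *The margin pays for the corrections.* Put $d_n=z_n-q_n$. We show that
$$\Psi_{nm}:=2\langle q_n-q_m,d_n\rangle+2\|d_n\|^2\le\tfrac12G_{nm}\qquad(m\ne n).\tag{3.16}$$
On a helix with amplitudes $a_n$, the component of $d_n$ is $(a_{n+1}-\rho a_n)X_{n+1}/\beta$. Hence $d_n=0$ unless $n_p^--1\le n<n_p^+$ for some $p$. Fix this $p$, and write $T,\varepsilon,r_n,\chi$ as above.

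For $n_p^-\le n<n_p$, only expander $p$ and carrier $p$ are involved. Their coefficients satisfy
$$0\le r_{n+1}-\rho r_n\le(\Lambda+2)r_n/T,\qquad a^p_{n+1}-\rho a^p_n=-3(\Lambda+2)r_n^2/T.\tag{3.17}$$
For $n_p\le n<n_p^+$, only carriers $p$ and $p+1$ and the signal block are involved, and $\|d_n\|=O(1/T)$. Lemma 3.5 applies here because $\gamma_n\le\zeta_j\le T^{-2}$ in a final round. We distinguish four cases.

*Case 1: $n<n_p^-+6T$.* Here $r_n$ and $r_{n+1}$ are $O(T^{-6})$, so $\Psi_{nm}=O(T^{-6})$. By (3.12) and (3.14), $G_{nm}\ge cT^{-4}$.

*Case 2: $n\ge n_p^-+6T$ and $|n-m|\le6T$.* Put $h=r_n^2/(\Gamma\varepsilon)$. Then $r_n^2\le h\le1$, and $h\ge c$ if $n\ge n_p$. Also $r_m\asymp r_n$, so (3.15) gives
$$G_{nm}\ge c\Gamma h\chi/T.$$

Each helix involved has scale at least $\sqrt T$, and $\chi\ge1/T$. By Lemma 3.3(ii), in such a block
$$|\langle q_n-q_m,X_{n+1}\rangle|\le|a_n-a_m|+O((a_n+a_m)\chi).$$
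This is $O(r_n\chi)$ for the expander and $O(\chi)$ for a carrier. Indeed, this is clear if $\chi=1$. Within distance $\sqrt T$ of $n$, the respective amplitudes change by $O(r_n/T)$ and $O(1/T)$ per step. For carrier $p+1$ just after $n_p^+$, this uses $T_{p+1}\ge T^{2/3}$ and $r^{p+1}=O(T_{p+1}^{-6})$ at those times.

If the signal block is involved, then in that block $\|q_n-q_m\|=O(\min(1,|n-m|/T))=O(\chi)$ by Lemma 3.5. The components of $d_n$ are $O(r_n/T)$ in the expander and $O(h/T)$ elsewhere. Hence
$$\Psi_{nm}=O(h\chi/T+h/T^2)=O(h\chi/T),$$
with a constant independent of $\Gamma$. Fix $\Gamma$ so large that (3.16) follows.

*Case 3: $n_p^-+6T\le n<n_p$ and $|n-m|>6T$.* By (3.12) and (3.17), the expander contributes at most $3(\Lambda+2)r_n^2/(\beta T)$ to $2\langle q_n,d_n\rangle$, and the carrier contributes at most the negative of this number. By Lemma 3.3(ii), the carrier contributes nothing to $-\langle q_m,d_n\rangle$, and the expander at most $O(r_nr_mT^{-3/2})$. Since $\|d_n\|^2=O(r_n^2T^{-2})$, we obtain
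$$\Psi_{nm}\le O((r_n^2+r_m^2)T^{-3/2}),\qquad\text{whereas}\qquad G_{nm}\ge(r_n^2+r_m^2)/T.$$

*Case 4: $n_p\le n<n_p^+$ and $|n-m|>6T$.* Expander $p$ contributes at least $r_n^2/T\ge cT^{-5/4}$ to $G_{nm}$.

The vector $(a_n^p,a_n^{p+1},v,w,b)$ has constant length on $[n_p,n_p^+]$ and increments $O(1/T)$. In the signal block, $\langle x_n,t_n-x_n\rangle=O(T^{-2})$ by Lemma 3.5. Together with Lemma 3.3(ii) and $T_{p+1}\ge T^{2/3}$, these facts give
$$\langle q_n,d_n\rangle=O(T^{-4/3}).$$
Also $\|d_n\|^2=O(T^{-2})$. It remains to bound $-\langle q_m,d_n\rangle$ from above. Carrier $p$ contributes zero. The coefficient of $d_n$ in carrier $p+1$ is nonnegative, so that carrier contributes at most $O(T^{-1}T_{p+1}^{-1})=O(T^{-5/3})$.

The signal block can contribute only if $p$ is final and $n_{p'}\le m\le n_{p'}+4T'$ for another final round $p'$, of scale $T'$. The two rounds share only the coordinate $v$. By Lemma 3.5,
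$$-O(1/T')\le(q_m)_v\le1,\qquad-O(T^{-2})\le(d_n)_v\le O(1/T).$$
For the lower bound on $(d_n)_v$, note that whenever $v$ decreases,
$$\frac{v_{n+1}-v_n}\beta=-\frac1{4\beta T}=-\delta_jb_j^2w_j.$$
So the signal block contributes at most $O(T^{-2}+T'^{-2})$. In this situation $|n-m|\ge T'$, so expander $p'$ adds at least $cT'^{-5/4}$ to $G_{nm}$. Thus (3.16) holds in this case as well.

**Step 5.** *The mapping $S$.* By (3.16),
$$\|z_n-z_m\|^2\le\|q_n-q_m\|^2+\Psi_{nm}+\Psi_{mn}\le\|t_n-t_m\|^2,$$
which is (3.13). The assignment $t_n\mapsto z_n$, $0\mapsto0$ is therefore well defined and nonexpansive. Extend it by Lemma 2.3 and compose with $P_C$. This gives a nonexpansive $S:C\to C$ with $S0=0$ and $St_n=z_n$. Hence $0\in\Omega$ and $x_{n+1}=(1-\beta)x_n+\beta St_n$ for all $n$. $\square$

For nonincreasing gaps, (3.10) is the negation of (1.4). We have thus proved the announced characterization.

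**COROLLARY 3.1.** *Let $\dim H=\infty$. Assume (1.2) and (1.3), and let $\{\gamma_n\}$ be nonincreasing. Then the parameters are admissible for $H$ if and only if $\liminf\gamma_n\log\log n>0$.*

**REMARK 3.1.** Condition (1.3) is used only in Theorem 3.2, and the monotonicity of $\{\gamma_n\}$ only to join the two theorems. The counterexample uses a proper subset $C$, a nonlinear $A$ and a nontrivial $S$. We do not claim that (1.4) is necessary within the narrower classes where $C=H$, $A$ is affine, or $S=I$.

## 4. Applications

We return to a general Lipschitz constant $k$. The first application answers the question raised after Theorem 1.1.

**THEOREM 4.1.** *Let $\lambda_n\equiv1/k$ and $\beta_n\equiv\beta\in(0,1)$. Let $\{\mu_n\}\subset(0,1]$ be nondecreasing, with $\mu_{n+1}-\mu_n=O(n^{-\theta})$ for some $\theta>0$. These parameters are admissible for $H$ if and only if*
$$\sum(1-\mu_n)=\infty\quad\text{when }\dim H<\infty,$$
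$$\liminf(1-\mu_n)\log\log n>0\quad\text{when }\dim H=\infty.$$

*Proof.* Here $\gamma_n=1-\mu_n$. Apply Theorem 3.1 and Corollary 3.1. $\square$

For example, let $1-\mu_n=(\log\log(n+16))^{-s}$ with $s>0$. This choice is admissible in every Euclidean space, but it is admissible in $\ell^2$ exactly when $s\le1$.

The next result determines how fast the steps in [9] may approach $1/k$.

**THEOREM 4.2.** *Let $\dim H=\infty$ and $\beta\in(0,1)$. Let $\{\lambda_n\}\subset(0,1/k]$ be nondecreasing, with $\lambda_{n+1}-\lambda_n=O(n^{-\theta})$ for some $\theta>0$. The iteration*
$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=(1-\beta)x_n+\beta SP_C(x_n-\lambda_nAy_n)$$
*converges weakly to a point of $\Omega$, for all $C,A,S,x_0$ with $\Omega\ne\emptyset$, if and only if $\liminf(1-k\lambda_n)\log\log n>0$.*

*Proof.* Take $\mu_n=1$ and $\alpha_n=0$ in Theorems 3.2 and 3.3. $\square$

Finally, the method for common zeros in [4, Theorem 4.3] may also be run at the critical step.

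**THEOREM 4.3.** *Let $A:H\to H$ be monotone and $k$-Lipschitz, let $B$ be maximal monotone, and assume $A^{-1}0\cap B^{-1}0\ne\emptyset$. In (1.1) take $C=H$, $S=(I+rB)^{-1}$ with $r>0$, $\lambda_n\equiv1/k$, $\beta_n\equiv\beta\in(0,1)$, and summable $\{\alpha_n\}\subset[0,1-\beta]$. If $\{\mu_n\}\subset(0,1]$ satisfies (1.3) and $\liminf(1-\mu_n)\log\log n>0$, then $\{x_n\}$ and $\{y_n\}$ converge weakly to one point of $A^{-1}0\cap B^{-1}0$.*

*Proof.* The resolvent $S$ is nonexpansive, and $\Omega=A^{-1}0\cap B^{-1}0$. Apply Theorem 3.2. $\square$

## References

[1] E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Math. Program. 84 (1999), 375–399.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228.

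[4] L.-C. Ceng and J.-C. Yao, *A viscosity relaxed-extragradient method for monotone variational inequalities and fixed point problems*, J. Math. Inequal. 1 (2007), 225–241.

[5] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. 22 (1975), 81–86.

[6] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, arXiv:2110.04261.

[7] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57 (2004), 35–61.

[8] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody 12 (1976), 747–756.

[9] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. 128 (2006), 191–201.

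[10] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. 67 (1979), 274–276.

[11] M. Upadhyaya, P. Latafat and P. Giselsson, *A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions*, arXiv:2502.00119.

[12] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. 67 (1945), 83–93.
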